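\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{Attaining the Ideal Risk from Few Noisy Samples\\ under Covariance Eigenvector Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal in $\mathbb R^p$ has a covariance matrix of rank $r$, with $k$-sparse eigenvectors and eigenvalues $\lambda_i$, and is observed in colored noise. Only $k$, a bound $\sigma^2$ on the spectral norm of the noise covariance, and a bound $\kappa$ on $\max_i\lambda_i/\sigma^2$ are known. For independent sub-Gaussian data and any fixed $\epsilon>0$, it is proved that $O(k\log^2(p\kappa))$ noisy training vectors suffice to learn a linear filter with mean-square error at most $(1+\epsilon)\sum_i\min(\lambda_i,\sigma^2)+\epsilon\sigma^2$. The sum is the risk of an oracle projection that knows all eigenvectors and eigenvalues. The training size does not depend on the rank, the eigenvalue gaps, or the overlap of the supports. Neither the leading constant one nor the factor $k$ can be improved. The basic algorithm enumerates supports. With $O(k^2\log^2(p\kappa))$ samples, a variant runs in time $2^{O(k^2\log 2k)}\log^{O(k)}(p\kappa)\,p^{O(1)}$. If the signal covariance is block diagonal up to an unknown permutation, with blocks of size at most $k$, then polynomial time and $k^{O(1)}\log^2p$ samples suffice, with no dependence on $\kappa$. The filters yield dimensionality-reducing codecs whose error is within a factor four of the same bound.
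\end{abstract}

\section{Introduction}

Principal component analysis (PCA) compresses and denoises a signal by projecting it on a subspace learned from training data. A subspace of dimension $r$ cannot be spanned by fewer than $r$ training vectors. This is a serious cost in compression, where $r$ is typically a fixed fraction of the ambient dimension $p$.

Schizas and Giannakis \cite{SG} proposed to lower this cost by exploiting sparsity of the covariance eigenvectors. In their setting the training data are noisy, and the noise is colored with an unknown covariance. They gave coordinate descent algorithms that reach a stationary point of an $\ell_1$-regularized cost. Their analysis concerns support recovery from the ensemble covariance in weak noise, and noiseless asymptotics with $p$ fixed. The improvement that motivates the method, namely a small mean-square error (MSE) from a short noisy record, was examined by simulation.

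The later theory of sparse PCA has mostly addressed subspace estimation. Sharp rates are available in white noise when the components are few or share a small support \cite{JL,Ma,CMW}. Separately sparse eigenvectors are treated in \cite{VL}, through a nonconvex estimator and under an eigenvalue gap. Efficient methods for general covariances also need a gap \cite{VCLR,KSTZ}. In these results the number of components is fixed, or the training size grows with it. Entrywise thresholding \cite{BL} has no rank restriction, but its error is proportional to the signal power. Spectral methods for colored noise \cite{LR,DGR} are analyzed with fixed rank and a training size proportional to $p$.

The difficulty appears when high rank is combined with a high signal-to-noise ratio (SNR). An angular error $\phi$ in an eigenvector of power $\lambda$ costs about $\lambda\phi^2$ in MSE. Reaching the noise floor therefore requires $\phi\lesssim\mathrm{SNR}^{-1/2}$, while $n$ samples determine covariance entries only to relative accuracy $n^{-1/2}$. PCA escapes this conflict because its samples nearly span the signal subspace, which is no longer true when $n\ll r$.

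The present paper shows that the training size need not grow with the rank, and need only grow polylogarithmically with the SNR. For $k$-sparse eigenvectors, sub-Gaussian data and a known bound on the noise level, $k$ training vectors, up to logarithmic factors, suffice to approach the ideal risk of \cite{DJ} with leading constant one. In white noise of known power the Wiener risk is approached. With $k^2$ in place of $k$, the same is achieved by an algorithm that is exponential in a power of $k$ but whose exponent of $p$ is an absolute constant. For the permuted block diagonal model analyzed in \cite{SG}, the ideal risk is approached in polynomial time with a training size that does not depend on the SNR. No earlier bound of this kind is known to the author, even with unlimited computation.

The method maintains an overestimate of the covariance, lowers it slowly, and raises it wherever fresh data reveal excess power along a whitened sparse vector. Gradual whitening is used for unstructured covariances in \cite{KLSU}, and the inner loop is the relaxation method of \cite{Agmon}. Whitening makes the search for sparse vectors ill conditioned. The same obstacle arises in sparse regression, where it has been overcome for designs with few outlying eigenvalues \cite{KKMR} and for random supports \cite{CMS} by setting aside a few directions. That idea is used here for arbitrary supports, with directions chosen by a log-determinant potential in the spirit of \cite{Forster}. Splitting a sparse PCA problem into weakly coupled pieces appears in \cite{DZZ}.

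Sec.~II states the problem and Sec.~III describes the algorithms. Their guarantees and the lower bounds are given in Sec.~IV. Sec.~V treats dimensionality reduction and transform coding. All proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}

Let $x=s+w\in\mathbb R^p$, where the signal $s$ and the noise $w$ are independent and zero mean. The covariance of $x$ is $\Sigma=\Sigma_s+\Sigma_w$. The training data are $n$ independent copies of $x$. No samples of $s$ alone or of $w$ alone are available.

\noindent\textbf{(a1)} \emph{For a known constant $\nu$, $\E\exp[(v^Tx)^2/(\nu^2v^T\Sigma v)]\le2$ whenever $v^T\Sigma v>0$.}

\noindent\textbf{(a2)} \emph{$\Sigma_w\preceq\sigma^2I$ for a known $\sigma>0$. The data are scaled so that $\sigma=1$.}

\noindent\textbf{(a3)} \emph{$\Sigma_s=\sum_{i=1}^ru_iu_i^T$, where the $u_i$ are nonzero, orthogonal, and have at most $k$ nonzero entries each. The eigenvalues $\lambda_i:=\|u_i\|^2$ are at most $\kappa$. The numbers $k$ and $\kappa\ge1$ are known.}

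Gaussian data satisfy (a1). Sparsity in a known orthonormal basis, such as the discrete cosine basis, reduces to (a3) by a change of coordinates. The following special case, which is the one analyzed in \cite{SG}, will be used only where stated.

\noindent\textbf{(a4)} \emph{After an unknown permutation, $\Sigma_s$ is block diagonal with blocks of size at most $k$, and $k$ is known.}

By (a2), the MSE of a filter $H$ on a new observation satisfies
\begin{equation}\label{J}
\E\|s-Hx\|^2\le J(H):=\nf{(I-H)\Sigma_s^{1/2}}^2+\nf{H}^2,
\end{equation}
with equality when $\Sigma_w=I$. Thus $J(H)$ is the worst MSE over all noise covariances allowed by (a2). An oracle that projects on the eigenvectors with $\lambda_i>1$ has $J$ equal to the \emph{ideal risk}
\[
R:=\sum_{i=1}^r\min(\lambda_i,1).
\]
Put $\bar\Sigma:=\Sigma_s+I$. The white-noise Wiener filter $H_o:=I-\bar\Sigma^{-1}$ has risk $J_o:=\sum_i\lambda_i/(1+\lambda_i)$, and
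\begin{equation}\label{pyth}
J(H)=J_o+\nf{(H-H_o)\bar\Sigma^{1/2}}^2 .
\end{equation}

Fix $\epsilon\in(0,1)$, and write $\bar R:=R+1$ and $L:=\log(2p\kappa/\epsilon)$. The letter $C$ denotes constants that depend at most on $\nu$ and may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm and $\ip{\cdot}{\cdot}$ is the trace inner product. Time is counted in real arithmetic operations, with an eigendecomposition charged $p^{O(1)}$ operations.

\section{Gradual Whitening}

\subsection{The basic iteration}

The state of the algorithm is a matrix $M\succeq I$, which serves as a model for $\bar\Sigma$. Associated with it are
\[
\Theta:=M^{-1},\qquad W:=M^{-1/2},\qquad H:=I-\Theta,
\]
and the whitened covariances
\[
A:=W\Sigma_sW,\qquad B:=W\Sigma_wW,\qquad S:=A+B.
\]
Note that $0\preceq B\preceq\Theta\preceq I$. For an index set $U$, let $\mathcal E_U$ be the span of the columns of $W$ indexed by $U$, and let $\Pi_U$ be the orthogonal projector on it. An \emph{atom} is a vector in some $\mathcal E_U$ with $|U|\le k$. In particular, $A$ is the sum of the outer products of the atoms $a_i:=Wu_i$.

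Let $\delta:=c\epsilon$ for a small absolute constant $c$, and set
\[
\eta:=\delta^3,\qquad T_0:=\lceil2L/\eta\rceil,\qquad T_1:=\lceil L/(\delta^2\eta)\rceil,\qquad T:=T_0+T_1 .
\]
Algorithm~1 runs for $T=O(L/\epsilon^5)$ rounds and uses a fresh batch of $b$ training vectors in each. The test in step S2 amounts to one generalized eigenvalue problem for each support of size $k$.

\begin{algorithm}[t]
\caption{Gradual whitening}
\begin{algorithmic}
\STATE Initialize $M=(1+\kappa)I$.
\FOR{$t=1,\ldots,T$}
\STATE \textbf{S1 (shrink).} Set $M\leftarrow I+(M-I)/(1+\eta)$. Record $H_t=I-M^{-1}$.
\STATE \textbf{S2 (fit).} From a fresh batch form the sample covariance $\hat\Sigma$ and $\tilde S=W\hat\Sigma W/(1+\delta)$. Set $X=0$.
\STATE \quad While some unit-norm atom $a$ has $a^T(\tilde S-X)a\ge1+2\delta$, set $X\leftarrow X+\delta aa^T$.
\STATE \textbf{S3 (inflate).} Set $M\leftarrow M^{1/2}(I+\delta X)M^{1/2}$.
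\ENDFOR
\STATE Return $\hat H=T_1^{-1}\sum_{t>T_0}H_t$.
\end{algorithmic}
\end{algorithm}

\subsection{A solver that avoids enumerating supports}

The \emph{fast variant} makes three changes to Algorithm~1. Its parameters are
\[
\rho:=\frac{\delta}{32},\qquad D:=2\rho^{-k},\qquad \Gamma:=\frac{C_1kDTL}{\delta\eta},\qquad K:=1+2^{k+5}k^{2k+3}D\Gamma,
\]
where $C_1$ is a large constant. Let $Z$ be a random set that contains each index independently with probability $\rho$.

\emph{Search by merging.} Given $X$, put $N_1:=\tilde S+I$ and $N_2:=X+(2+2\delta)I$. Call two disjoint sets $U,U'$ with $|U|+|U'|\le k$ \emph{linked} if, for some $N\in\{N_1,N_2\}$, $a\in\mathcal E_U$ and $a'\in\mathcal E_{U'}$,
\begin{equation}\label{link}
|a^TNa'|>\frac{\delta\sqrt{|U||U'|}}{k}\,\sqrt{a^TNa}\,\sqrt{a'^TNa'} .
\end{equation}
Let $\mathcal C(X)$ be the smallest family that contains the singletons and the union of any two linked members. In S2, search only the spaces $\mathcal E_U$ with $U\in\mathcal C(X)$. After each update of $X$, replace its eigenvalues above $K$ by $K$.

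\emph{Marking.} Maintain a set $\mathcal M$ of marked indices, initially empty. Call $U\in\mathcal C(0)$ \emph{heavy} if it is disjoint from $\mathcal M$ and some unit vector $a\in\mathcal E_U$ has $a^T\tilde Sa\ge\Gamma$. In S2, choose a maximal collection of pairwise disjoint heavy sets and add their indices to $\mathcal M$.

\emph{Balancing.} Precede S1 by the following step S0. First add $\kappa$ to each diagonal entry of $M$ indexed by $\mathcal M$. Then estimate $\Lambda:=\E\,\Pi_Z$ by averaging over $O(p^2L)$ fresh draws of $Z$. If the estimate has a unit eigenvector $v$ with eigenvalue above $3/8$, set $M\leftarrow M^{1/2}(I+vv^T)M^{1/2}$ and estimate $\Lambda$ again. Stop when there is no such eigenvector.

Balancing prevents any direction from being correlated with many disjoint supports, and marking keeps $\|S\|$ bounded. Together they make the size of $\mathcal C(X)$ linear in $p$.

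\subsection{Block diagonal covariances}

The \emph{block variant} is intended for (a4) and has two stages. The first removes the strong components. Let $\theta:=C_2k^2/\epsilon$ for a large constant $C_2$, and form $\hat N:=\hat\Sigma+\theta I$ from a separate batch. Starting from singletons, merge two clusters of indices as long as their largest canonical correlation under $\hat N$ exceeds $4/\theta$. Let $N_0$ agree with $\hat N$ within the final clusters and be zero elsewhere. Let $P_1$ project on the eigenvectors of $N_0$ with eigenvalues above $4\theta$, and put $P_2:=I-P_1$.

The second stage applies Algorithm~1 to $P_2x$, with $\kappa=4\theta$ and accuracy $\epsilon/4$. The search in S2 is replaced by the semidefinite relaxation of \cite{AEJL}:
\begin{equation}\label{sdp}
\max_{Y\succeq0}\ \ip{W\hat\Sigma W-X}{WYW}-\frac{\delta}{\kappa}\tr Y\quad\text{s.\ to }\ \tr(WYW)=1,\quad \sum_{i,j}|Y_{ij}|\le k\tr Y .
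\end{equation}
It is solved to additive accuracy $\delta$, and $X\leftarrow X+\delta WYW$ is applied as long as the value found is at least $1+2\delta$. If $H_2$ is the resulting filter, the output is $\hat H:=P_1+P_2H_2P_2$.

\section{Properties of the Learned Filter}

\subsection{Ideal risk in colored noise}

The first result is proved in Appendices A and B.

\begin{proposition}\label{p1}
Assume (a1)--(a3). With $b=\lceil CkL/\delta^2\rceil$, Algorithm~1 uses $n=O(kL^2/\epsilon^7)$ training vectors. With probability at least $1-\epsilon/p$, it stops within $p^{k+O(1)}(2L/\epsilon)^{O(1)}$ operations and
\begin{equation}\label{main}
J(\hat H)\le R+\epsilon\bar R .
\end{equation}
If $\Sigma_w=I$, then on the same event
\begin{equation}\label{white}
J(\hat H)-J_o\le\nf{\Sigma^{1/2}(I-\hat H)\Sigma^{1/2}-I}^2\le\epsilon\bar R .
\end{equation}
\end{proposition}

For instance, if $k$ and $\epsilon$ are fixed and the SNR is polynomial in $p$, then $O(\log^2p)$ noisy vectors suffice for a signal of rank $p/2$. The next two results, proved in Appendices C and D, remove the enumeration of supports.

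\begin{proposition}\label{p2}
Assume (a1)--(a3). With $b=\lceil Ck^2L/\delta^2\rceil$, the fast variant uses $n=O(k^2L^2/\epsilon^7)$ training vectors. With probability at least $1-\epsilon/p$, it stops within $(2k/\epsilon)^{O(k^2)}(2L)^{O(k)}p^{O(1)}$ operations and satisfies \eqref{main}, as well as \eqref{white} if $\Sigma_w=I$.
\end{proposition}

\begin{proposition}\label{p3}
Assume (a1), (a2) and (a4), with no bound on the eigenvalues of $\Sigma_s$. The block variant can be run with $n=O(k^{10}\epsilon^{-11}\log^2(2p/\epsilon))$ training vectors so that, with probability at least $1-\epsilon/p$, it stops within $(2p/\epsilon)^{O(1)}$ operations and satisfies \eqref{main}.
\end{proposition}

\textbf{Remark 1:} For fixed $\epsilon$ and $\kappa\le p^{O(1)}$, the time in Prop.~\ref{p2} is polynomial in $p$ when $k=O(\sqrt{\log p/\log\log p})$. The step from $k$ to $k^2$ samples parallels the gap that the planted clique hypothesis implies for polynomial-time detection of one sparse component \cite{BR}. No computational lower bound is claimed here.

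\textbf{Remark 2:} The eigenvectors and their supports are not estimated, and $\hat H$ need not be sparse. This is why no eigenvalue gap and no lower bound on the nonzero entries is required.

\subsection{Fundamental limits}

The following bounds, proved in Appendix E, hold for every estimator $\hat s$ computed from $x$ and the training data, whether linear or not. The expectations include the training data.

\begin{proposition}\label{p4}
(i) For every $n$ and $1\le r\le p$, some Gaussian model satisfying (a1)--(a4) with $k=\kappa=1$ and $R=r$ has $\E\|s-\hat s\|^2\ge(1-r/p)R$.
(ii) If $k\le p$ and $n+3\le k/8$, some Gaussian model satisfying (a1)--(a4) with $\Sigma_w=I$, $\kappa=4$ and $R=r=1$ has $\E\|s-\hat s\|^2\ge2R$.
\end{proposition}

By (i), the coefficient of $R$ in \eqref{main} cannot be lowered below one, even with unlimited training data. In particular, \eqref{white} cannot hold in unknown colored noise, since $J_o=R/2$ in that example. By (ii), the training size in Prop.~\ref{p1} is optimal for small fixed $\epsilon$, up to the factor $L^2$.

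\section{Dimensionality Reduction and Transform Coding}

A filter of rank $q$ factors into an encoder with $q$ outputs and a decoder. Each filter above is symmetric with $0\preceq\hat H\preceq I$, so a codec is obtained by truncating its spectrum. Both corollaries are proved in Appendix F.

\begin{corollary}\label{c1}
Let $0\preceq\hat H\preceq I$ satisfy \eqref{main}.
(i) The projector $P$ on the eigenvectors of $\hat H$ with eigenvalues at least $1/2$ satisfies $\operatorname{rank}P\le J(P)\le4(R+\epsilon\bar R)$.
(ii) Suppose in addition that \eqref{white} holds, or that $\lambda_i\ge1/\epsilon$ for all $i$. Let $\hat H_q$ retain the $r$ largest eigenvalues of $\hat H$ and any others that are at least $1/2$. Its rank $q$ and its risk satisfy
\[
q\le r+8\epsilon\bar R,\qquad J(\hat H_q)\le J_o+32\epsilon\bar R .
\]
\end{corollary}

Part (ii), which uses the value of $r$, nearly matches the oracle in both dimension and distortion. It covers white noise at any SNR, and colored noise when all components are strong.

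Consider now scalar quantization of the coefficients of a Gaussian $x$ in an orthonormal basis $\{v_j\}$. At high resolution and with optimal bit allocation, the rate exceeds that of the Karhunen--Lo\`eve transform by
\[
\ell:=\frac12\Big[\sum_{j=1}^p\log(v_j^T\Sigma v_j)-\log\det\Sigma\Big]
\]
nats per vector \cite{Goyal}.

\begin{corollary}\label{c2}
Assume (a3), $\Sigma_w=I$ and $0\preceq\hat H\preceq I$. If \eqref{white} holds, every orthonormal eigenbasis of $\hat H$ has $\ell\le8\epsilon L\bar R$.
\end{corollary}

\section{Concluding Remarks}

Under (a1)--(a3), the training size needed to approach the ideal risk is governed by the sparsity of a single eigenvector. The rank does not enter, and the dimension and the SNR enter only through logarithms. The noise may have any color, provided that a bound on its level is known.

The algorithms were designed for analysis. Their constants and powers of $1/\epsilon$ are large, and no numerical performance is claimed. It remains open whether, for arbitrarily overlapping supports, time polynomial in $p$ can be combined with a training size polynomial in $k$ and $L$ for all $k$.

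\section*{Appendix}

\subsection*{A. Analysis of the outer iteration}

Put $\gamma:=8\rho=\delta/4$ and define
\begin{align*}
\Phi(M)&:=\log\det M+8\,\E\log\det\Theta_{ZZ},\\
V(M)&:=\tr A+\delta\nf A^2,\\
\Psi(M)&:=V(M)-\ip{H}{\Sigma_w}+(1+\delta)\Phi(M).
\end{align*}
Here $\Theta_{ZZ}$ is a principal submatrix, and an empty determinant equals one. For $z>0$, $\Phi(zM)=\Phi(M)+(1-\gamma)p\log z$. When $M$ increases in the semidefinite order, $V$ and $-\ip H{\Sigma_w}$ do not increase, and $\Phi$ increases by no more than $\log\det M$ does.

\begin{lemma}\label{phi}
For $N\succeq0$, the function $\Phi(I+zN)-(1-\gamma)\log\det(I+zN)$ is nondecreasing in $z\ge0$. Moreover, $\Phi(M)\ge0$ and $\Psi(M)\ge0$ for $M\succeq I$.
\end{lemma}

\emph{Proof:} Along $M=I+zN$, one has $z\frac{d}{dz}\log\det M=\tr H$ and $z\frac{d}{dz}\Theta=\Theta^2-\Theta$. Since $(\Theta^2)_{ZZ}\succeq(\Theta_{ZZ})^2$,
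\[
z\frac{d}{dz}\log\det\Theta_{ZZ}=\tr[\Theta_{ZZ}^{-1}(\Theta^2)_{ZZ}]-|Z|\ge-\tr H_{ZZ}.
\]
The right side has mean $-\rho\tr H$, which proves the first claim. It follows that $\Phi\ge(1-\gamma)\log\det M\ge(1-\gamma)\tr H$. Finally, $\ip H{\Sigma_w}\le\tr H$ and $(1+\delta)(1-\gamma)\ge1$. \eop

From now on, $A,B,S,H$ and the $a_i$ refer to the matrix $M$ between steps S1 and S3 of a round. Only two properties of the matrix $X\succeq0$ used in S3 are needed:
\begin{align}
\ip XS&\ge(1+\delta)\tr X+\tfrac12\nf X^2,\tag{P1}\\
a_i^TSa_i&\le(1+C\delta)(\|a_i\|^2+a_i^TXa_i)+2\delta\min(\lambda_i,1),\quad i=1,\ldots,r.\tag{P2}
\end{align}
The constant in (P2), and all constants in this appendix, are absolute.

\begin{lemma}\label{outer}
Suppose that every round consists of an optional step S0 that increases $M$ in the semidefinite order, followed by S1, and by S3 with a matrix $X$ satisfying (P1) and (P2). Then, after any number $\tau\le T$ of such rounds,
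\begin{equation}\label{tele}
V+\sum_{t\le\tau}\Big(\delta^2\tr X_t+\frac\delta8\nf{X_t}^2\Big)\le C(1+\eta\tau)R,\qquad \sum_{t\le\tau}\big(\tr A_t+\nf{A_t}^2\big)\le CTR .
\end{equation}
If moreover each S0 raises $\Phi$ by at most $\delta\eta\bar R$, then $\hat H$ satisfies \eqref{main}, as well as \eqref{white} if $\Sigma_w=I$.
\end{lemma}

\emph{Proof: Step 1 (consequences of (P2)).} For $\mathcal I\subseteq\{1,\ldots,r\}$, let $A_{\mathcal I}:=\sum_{i\in\mathcal I}a_ia_i^T\preceq S$. Summing (P2) gives
\begin{equation}\label{sumP2}
\nf{A_{\mathcal I}}^2\le\ip{A_{\mathcal I}}S\le(1+C\delta)\big(\tr A_{\mathcal I}+\nf{A_{\mathcal I}}\nf X\big)+2\delta\sum_{i\in\mathcal I}\min(\lambda_i,1).
\end{equation}
Take $\mathcal I=\{i:\lambda_i>1\}$, of size $r_1\le R$. Then $\tr A_{\mathcal I}\le\sqrt{r_1}\nf{A_{\mathcal I}}$. Either $\nf{A_{\mathcal I}}\le\sqrt{r_1}$, or \eqref{sumP2} can be divided by $\nf{A_{\mathcal I}}$. In both cases $\nf{A_{\mathcal I}}\le(1+C\delta)(\sqrt{r_1}+\nf X)$. The remaining atoms have $\|a_i\|^2\le\lambda_i$ and contribute at most $R-r_1$ to $\tr A$. This gives the first inequality below, and \eqref{sumP2} with all indices then gives the second:
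\begin{equation}\label{Abound}
\tr A\le(1+C\delta)R+2\sqrt R\,\nf X,\qquad \nf A^2\le C(R+\nf X^2).
\end{equation}

\emph{Step 2 (inflation).} Step S3 replaces $\Theta$ by $W(I-F)W$, where $F:=\delta X(I+\delta X)^{-1}$. Thus $\tr A$ falls by $\ip FA$. Also $\nf A^2$ becomes $\tr[(I-F)A(I-F)A]\le\nf A^2-\ip F{A^2}$.

Work in an eigenbasis of $X$, and denote the eigenvalues of $X$ and $F$ by $\xi_j$ and $f_j$. Then $f_j=\delta\xi_j-\delta\xi_jf_j$ and $f_j\le\min(1,\delta\xi_j)$. Since $\xi_jA_{jj}\le A_{jj}^2+\xi_j^2/4\le(A^2)_{jj}+\xi_j^2/4$,
\[
f_jA_{jj}+\delta f_j(A^2)_{jj}\ge\delta\xi_jA_{jj}-\delta\xi_j^2/4 .
\]
Summing over $j$, and using (P1) with $B\preceq I$, shows that $V$ falls by at least
\begin{equation}\label{Vdrop}
\delta\ip XA-\frac\delta4\nf X^2\ge\delta^2\tr X+\frac\delta4\nf X^2 .
\end{equation}
Further, $\ip H{\Sigma_w}$ rises by $\ip FB\ge\delta\ip XB-\delta^2\nf X^2$, and $\Phi$ rises by at most $\delta\tr X$. Hence $\Psi$ falls by at least
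\[
\delta\Big[\ip XS-(1+\delta)\tr X-\big(\tfrac14+\delta\big)\nf X^2\Big]\ge0 .
\]

\emph{Step 3 (shrinking).} The matrix just before S1 equals $M(I+\eta H)$. Its inverse is $W(I-G)W$ with $0\preceq G\preceq\eta H\preceq\eta I$. Therefore S1 raises $\tr A$ by at most $\eta\ip HA$, raises $\nf A^2$ by at most $2\eta\nf A^2$, and raises $-\ip H{\Sigma_w}$ by at most $\eta\ip H\Theta=\eta(\tr H-\nf H^2)$. By Lemma~\ref{phi}, it lowers $(1+\delta)\Phi$ by at least
\[
(1+\delta)(1-\gamma)\log\det(I+\eta H)\ge\frac{(1+\delta)(1-\gamma)}{1+\eta}\,\eta\tr H\ge\eta\tr H .
\]
Put $g:=\nf H^2-\ip AH$. Using \eqref{Abound}, the changes caused by S1 satisfy
\begin{equation}\label{shrink}
\Delta V\le C\eta(R+\nf X^2),\qquad \Delta\Psi\le-\eta g+2\delta\eta\nf A^2 .
\end{equation}

\emph{Step 4 (summing the changes of $V$).} Initially $A=\Sigma_s/(1+\kappa)$, so $V\le2R$. Since $C\eta\le\delta/8$ for small $c$, \eqref{Vdrop} and \eqref{shrink} give the first part of \eqref{tele}. In particular, $\sum_{t\le\tau}\nf{X_t}^2\le C\delta^2TR$, and \eqref{Abound} gives the second part. Let $\operatorname{av}$ denote the average over $T_0<t\le T$. As $T\le2T_1$,
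\begin{equation}\label{av}
\operatorname{av}\nf X^2\le C\delta^2R,\qquad\operatorname{av}\tr A\le(1+C\delta)R,\qquad\operatorname{av}\nf A^2\le CR .
\end{equation}

\emph{Step 5 (summing the changes of $\Psi$).} After $t$ shrinking steps, $M\succeq(1+\kappa_t)I$ with $\kappa_t:=\kappa(1+\eta)^{-t}$. Consider $\Phi(M/(1+\kappa_t))$. It starts at zero, and under S0 and S3 it changes by the same amount as $\Phi(M)$. If $M=(1+\kappa_t)I+N$, the next S1 changes the normalized matrix from $I+N/(1+\kappa_t)$ to $I+N/(1+\eta+\kappa_t)$. By Lemma~\ref{phi}, this does not increase $\Phi$. Since $\kappa_{T_0}\le1/p$, after round $T_0$ one has
\[
\Phi(M)\le p\kappa_{T_0}+\sum_{t\le T_0}\delta\tr X_t+T_0\delta\eta\bar R\le CL\bar R/\delta,
\]
where \eqref{tele} was used. At that time also $V\le CLR$, so $\Psi\le CL\bar R/\delta$. Sum the changes of $\Psi$ over the remaining rounds and use $\Psi\ge0$, \eqref{shrink} and \eqref{av}:
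\[
\operatorname{av}g\le\frac{CL\bar R}{\delta\eta T_1}+C\delta\bar R\le C\delta\bar R .
\]

\emph{Step 6 (the risk).} From \eqref{J}, $J(H)=\ip A{I-H}+\nf H^2=\tr A+g$. Convexity of $J$ gives $J(\hat H)\le R+C\delta\bar R$, which is \eqref{main} for small $c$.

If $\Sigma_w=I$, then $S-I=A-H$, and by \eqref{sumP2}
\[
\nf{S-I}^2=\ip AS-\tr A+g\le C\delta(\tr A+R)+2\nf A\nf X+g .
\]
The average of the right side is at most $C\delta\bar R$. The matrix $\Sigma^{1/2}\Theta\Sigma^{1/2}$ has the same spectrum as $S$, so convexity gives the second inequality in \eqref{white}. The first follows from \eqref{pyth} and $\Sigma\succeq I$, because $(H_o-\hat H)\Sigma^{1/2}=\Sigma^{-1/2}[\Sigma^{1/2}(I-\hat H)\Sigma^{1/2}-I]$. \eop

\subsection*{B. Proof of Proposition \ref{p1}}

The following standard bound is used \cite[Thm.~4.6.1]{Vershynin}. For $b\ge j+z$ independent isotropic sub-Gaussian vectors in $\mathbb R^j$, the sample covariance is within $C\sqrt{(j+z)/b}$ of $I$ in spectral norm, with probability at least $1-2e^{-z}$.

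In each round, $W$ is independent of the batch. Apply the bound to the coordinates of $\Theta x$ indexed by $U$, made isotropic on the range of their covariance, with $z=C|U|L$. A union bound over the sets $U$ and the rounds shows that, for $b\ge CkL$, with probability at least $1-\epsilon/(3p)$,
\begin{equation}\label{conc}
|a^T(W\hat\Sigma W-S)a|\le C\sqrt{|U|L/b}\;a^TSa\qquad\text{for all }|U|\le2k,\ a\in\mathcal E_U,
\end{equation}
in every round. For $b\ge CkL/\delta^2$, every atom then satisfies
\begin{equation}\label{atomconc}
(1-2\delta)\,a^TSa\le a^T\tilde Sa\le a^TSa .
\end{equation}

Put $S_\circ:=S-(1+\delta)I$. By \eqref{atomconc}, each atom used in S2 has $a^T(S_\circ-X)a\ge\delta$. The update therefore lowers $\nf{S_\circ-X}^2$ by at least $\delta^2$. After $m$ updates,
\begin{equation}\label{perc}
m\delta^2\le2\ip X{S_\circ}-\nf X^2\le\nf A^2,
\end{equation}
where the last inequality uses $X\succeq0$ and $S_\circ\preceq A$. Hence the loop stops, and the first inequality gives (P1). The stopping condition and \eqref{atomconc} give (P2). Lemma~\ref{outer} now yields \eqref{main} and \eqref{white}. By \eqref{perc} and \eqref{tele}, there are at most $CTp/\delta^2$ updates in total, which gives the time bound. \eop

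\subsection*{C. Proof of Proposition \ref{p2}}

Assume \eqref{conc}, and assume that every estimate of $\Lambda$ has spectral error at most $1/8$. The probability of the latter is bounded in Step 6.

\emph{Step 1 (balancing).} The vector $v$ in a balancing update has $\E\|\Pi_Zv\|^2\ge1/4$. The update replaces $\Theta$ by $W(I-vv^T/2)W$, and so multiplies $\det\Theta_{ZZ}$ by $1-\|\Pi_Zv\|^2/2$. It thus changes $\Phi$ by at most $\log2-1<-0.3$. Since $\Phi\ge0$, balancing stops, and then $\Lambda\preceq I/2$.

At that moment, let $U_1,U_2,\ldots$ be pairwise disjoint nonempty sets of size at most $k$. Let $v$ be a unit top eigenvector of $\sum_j\Pi_{U_j}$, with eigenvalue $\mu$. Define
\[
y:=\sum_j\rho^{-|U_j|}\,\mathbf 1\{U_j\subseteq Z\}\,\Pi_{U_j}v\ \in\ \mathcal E_Z .
\]
The terms are independent, so $\E y=\mu v$ and $\E\|y\|^2\le\mu^2+\rho^{-k}\mu$. By the Cauchy--Schwarz inequality,
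\[
\mu^2=(\E\,y^T\Pi_Zv)^2\le\tfrac12(\mu^2+\rho^{-k}\mu),
\]
and hence $\mu\le\rho^{-k}$. Step S1 multiplies $W$ on the left by a symmetric matrix $Q$ with $I\preceq Q^2\preceq2I$. The formula for a projector shows that the new $\Pi_U$ is at most $Q\Pi_UQ$. Consequently, during S2,
\begin{equation}\label{pack}
\sum_j\Pi_{U_j}\preceq DI\qquad\text{for all pairwise disjoint sets with }|U_j|\le k .
\end{equation}

\emph{Step 2 (splitting an atom).} Let $|U|\le k$ and $a\in\mathcal E_U$. Partition $U$ into the fewest possible members $U_j$ of $\mathcal C(X)$. No two of them are linked. Write $a=\sum_jd_j$ with $d_j\in\mathcal E_{U_j}$. For $N\in\{N_1,N_2\}$, \eqref{link} and the Cauchy--Schwarz inequality give
\begin{equation}\label{split}
\Big|a^TNa-\sum_jd_j^TNd_j\Big|\le\frac\delta k\Big(\sum_j\sqrt{|U_j|\,d_j^TNd_j}\Big)^2\le\delta\sum_jd_j^TNd_j .
\end{equation}

\emph{Step 3 (the bound $S\preceq KI$).} Fix $i$, and suppose that $z:=\|a_i\|^2\ge32\Gamma$ in some round. Write $u_i=u'+u''$, where $u''$ is the part on the indices marked in earlier rounds. Because of S0 and S1, $\|Wu''\|^2\le2\|u''\|^2/\kappa\le2$. For $a':=Wu'$ it follows that
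\[
\frac{a_i^Ta'}{\|a'\|}\ge\frac{z-\sqrt{2z}}{\sqrt z+\sqrt2}\ge\frac{\sqrt z}2 .
\]
Since $S\succeq a_ia_i^T$, \eqref{atomconc} gives $a'^T\tilde Sa'\ge8(1-2\delta)\Gamma\|a'\|^2$. Apply Step 2 to $a'$ with $X=0$. If none of the parts were heavy, \eqref{split} would give $a'^T\tilde Sa'\le\frac{1+\delta}{1-\delta}(\Gamma+1)\|a'\|^2$, a contradiction. By maximality of the chosen collection, a new index in the support of $u_i$ is marked in this round.

This can happen in at most $k$ rounds. Also, $\|a_i\|^2\le2$ in the first round, and it at most doubles from one round to the next. Therefore $\|a_i\|^2\le2^{k+5}\Gamma$ in every round.

Orthogonality limits the overlap of the supports. By the sunflower lemma \cite{ER}, any family of more than $j!\,k^j$ distinct $j$-element sets contains $k+1$ sets whose pairwise intersections all equal one core set. If $k+1$ supports had this property with a nonempty core, the corresponding $u_i$ would restrict to $k+1$ nonzero orthogonal vectors on at most $k$ coordinates, which is impossible. Each support is shared by at most $k$ of the $u_i$. Thus a given index lies in the supports of at most $k^{2k+2}$ of them.

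Greedy coloring now divides the $u_i$ into at most $k^{2k+3}$ classes, each with pairwise disjoint supports. Applying \eqref{pack} to each class gives $\|A\|\le k^{2k+3}D\,2^{k+5}\Gamma$, so $S\preceq KI$.

\emph{Step 4 (correctness).} Clipping eigenvalues at $K$ is the Frobenius projection on the convex set $\{X\preceq KI\}$, which contains $S_\circ$. It also preserves $X\succeq0$. Hence \eqref{perc} and (P1) remain valid. When S2 stops, $d^TN_1d\le d^TN_2d$ for all $d\in\mathcal E_U$ and $U\in\mathcal C(X)$. By \eqref{split}, every atom satisfies $a^TN_1a\le\frac{1+\delta}{1-\delta}a^TN_2a$. With \eqref{atomconc} this gives (P2), so \eqref{tele} holds.

A heavy set has $\tr(\Pi_UA)\ge\Gamma-1\ge\Gamma/2$. By \eqref{pack}, at most $2kD\tr A/\Gamma$ indices are marked in a round, and \eqref{tele} gives $|\mathcal M|\le CkDTR/\Gamma$. Adding $\kappa$ to the marked diagonal entries raises $\Phi$ by at most $|\mathcal M|\log(1+\kappa)\le|\mathcal M|L$. This is at most $\delta\eta\bar R$ when $C_1$ is large. Balancing only lowers $\Phi$. Lemma~\ref{outer} therefore yields \eqref{main} and \eqref{white}.

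\emph{Step 5 (the size of $\mathcal C(X)$).} Suppose that $U$ and $U'$ are linked through $N_1$. Put $\tau:=\delta\sqrt{|U||U'|}/k$ and $\bar N_1:=S/(1+\delta)+I$. Since $|U|+|U'|\le2|U||U'|$ and $b\ge Ck^2L/\delta^2$, \eqref{conc} shows that the forms $N_1$ and $\bar N_1$ agree on $\mathcal E_{U\cup U'}$ within a factor $1\pm\tau/8$. Normalize the vectors in \eqref{link} to unit length under $\bar N_1$, so that their Euclidean norms are at most one. Polarization gives
\[
|a^T\bar N_1a'|\ge\tau(1-\tau/8)-\tau/8\ge\tau/2 .
\]
A link through $N_2\succeq I$ gives the corresponding bound directly. Every linked pair thus has $\|\Pi_{U'}N\Pi_U\|\ge\delta/(2k)$ for some $N\in\{\bar N_1,N_2\}$, and both matrices have norm at most $2K$.

For fixed $U$ and pairwise disjoint sets $U_j'$, \eqref{pack} gives $\sum_j\nf{\Pi_{U_j'}N\Pi_U}^2\le4DkK^2$. Taking a maximal disjoint family shows that all sets linked to $U$ meet a single set of at most
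\[
h:=32Dk^4K^2/\delta^2
\]
indices. Let $m_j$ be the largest number of $j$-element members of $\mathcal C(X)$ that contain a given index. Then $m_1=1$ and $m_j\le h\sum_{i=1}^{j-1}m_im_{j-i}$. Comparison with the Catalan recursion gives $m_j\le(4h)^{j-1}$. Therefore
\[
|\mathcal C(X)|\le p(4h)^k\le p\,(2k/\epsilon)^{O(k^2)}(2L)^{O(k)} .
\]

\emph{Step 6 (time and probability).} The family $\mathcal C(X)$ is generated by testing all pairs of its members, and each test is a canonical correlation problem. There are at most $CTp/\delta^2$ updates of $X$.

The potential $\Phi$ starts at no more than $pL$. By \eqref{tele}, its total increase up to any time is at most $TpL+CTp/\delta$. Step 1 then bounds the number of estimates of $\Lambda$ by $(2pL/\epsilon)^{O(1)}\le e^{CL}$, as long as all previous estimates were accurate. By Hoeffding's inequality applied to each entry, $O(p^2L)$ draws per estimate make all of them accurate with probability at least $1-\epsilon/(3p)$. \eop

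\subsection*{D. Proof of Proposition \ref{p3}}

\emph{The semidefinite search.} Assume (a1)--(a3) and take $b=\lceil Ck^2\kappa^4L/\delta^2\rceil$. By \eqref{conc} with $|U|\le2$, and since $\|\Theta\Sigma\Theta\|\le2\kappa$, every entry of $\Theta(\hat\Sigma-\Sigma)\Theta$ is at most $\delta/(k\kappa)$ in magnitude. Every $Y$ feasible in \eqref{sdp} therefore satisfies
\[
|\ip{W\hat\Sigma W-S}{WYW}|\le(\delta/\kappa)\tr Y .
\]
An accepted update has $\ip{S_\circ-X}{WYW}\ge\delta$ and $\nf{WYW}\le1$, so \eqref{perc} and (P1) hold. At termination the optimum of \eqref{sdp} is at most $1+3\delta$. The feasible point $Y=u_iu_i^T/\|a_i\|^2$ then gives
\[
a_i^TSa_i\le(1+3\delta)\|a_i\|^2+a_i^TXa_i+2\delta\lambda_i/\kappa ,
\]
which implies (P2). Lemma~\ref{outer} yields \eqref{main} with $n=O(k^2\kappa^4L^2/\epsilon^7)$. By \eqref{tele} and \eqref{perc}, both $\log\|M\|$ and the number of programs solved are polynomial in $p$, $L$ and $1/\epsilon$, and so is the running time.

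\emph{The first stage.} Put $N:=\Sigma_s+\theta I$ and $\zeta:=2/\theta$. As in \eqref{conc} with $W=I$, a batch of size $O(k\theta^2\log(2p/\epsilon))$ estimates the variance along every $2k$-sparse vector to relative error $1/\theta$, with probability at least $1-\epsilon/(3p)$. Since $\Sigma\preceq N$ and $\Sigma_w\preceq N/\theta$,
\[
|u^T(\hat N-N)u|\le\zeta\,u^TNu\qquad\text{for all $2k$-sparse }u .
\]
Clusters inside different blocks are uncorrelated under $N$. By polarization, their canonical correlation under $\hat N$ is at most $\zeta/(1-\zeta)\le2\zeta$, so they are never merged.

For $u$ supported in one block, the stopping rule gives $|u^T(\hat N-N_0)u|\le2\zeta k\,u^TN_0u$. Both $N$ and $N_0$ respect the blocks. Hence
\[
N-N_0=N_0^{1/2}EN_0^{1/2},\qquad\|E\|\le\tau:=12k/\theta .
\]
Partition $\Sigma_s$ into $\Sigma_{11},\Sigma_{12},\Sigma_{21},\Sigma_{22}$ according to the ranges of $P_1$ and $P_2$. In these coordinates $N_0=\operatorname{diag}(N_{01},N_{02})$, with $N_{01}\succ4\theta I$ and $N_{02}\preceq4\theta I$. For $\tau\le1/4$,
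\[
\Sigma_{11}\succeq N_{01}/2\succeq2\theta I,\qquad\Sigma_{22}\preceq4\theta I,\qquad\Sigma_{21}=N_{02}^{1/2}E_{21}N_{01}^{1/2}.
\]
Let $q_1:=\operatorname{rank}P_1$ and $G:=\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. It follows that $\|G\|\le8\tau^2\theta$, $\operatorname{rank}G\le q_1$, and $\|\Sigma_{21}\Sigma_{11}^{-1}\|\le2\tau$.

For $Y\succeq0$, let $\mathcal R(Y)$ be the sum of its eigenvalues, each truncated at one. Block elimination gives $\operatorname{diag}(\Sigma_{11},\Sigma_{22}-G)=Q\Sigma_sQ^T$ with $\|Q\|\le1+2\tau$. Each ordered eigenvalue of this matrix is at most $(1+2\tau)^2$ times that of $\Sigma_s$, so
\[
q_1+\mathcal R(\Sigma_{22}-G)\le(1+2\tau)^2R .
\]
Adding $G$ raises the eigenvalues by a total of $\tr G\le8\tau^2\theta q_1$. Both $\tau$ and $\tau^2\theta$ are $O(\epsilon/C_2)$. For large $C_2$, therefore, $q_1+\mathcal R(\Sigma_{22})\le(1+\epsilon/4)R$.

\emph{Combining the stages.} The projector $P_2$ respects the blocks. Thus $P_2x$ satisfies (a1)--(a3) with $\kappa=4\theta$, and its ideal risk is $\mathcal R(\Sigma_{22})$. Since $I-\hat H=P_2(I-H_2)P_2$ and $\nf{\hat H}^2\le q_1+\nf{H_2}^2$,
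\[
J(\hat H)\le q_1+(1+\epsilon/4)\mathcal R(\Sigma_{22})+\epsilon/4\le R+\epsilon\bar R .
\]
Substituting $\kappa=O(k^2/\epsilon)$ gives the stated training size and time. \eop

\subsection*{E. Proof of Proposition \ref{p4}}

In each part it suffices to bound the risk averaged over a prior on the models.

(i) Let $\Sigma_s$ be the projector on a uniformly random set of $r$ coordinates, and let $\Sigma_w=I-\Sigma_s$. The observations are standard Gaussian and independent of that set, and $s=\Sigma_sx$. The conditional mean of $s$ is $(r/p)x$, and its risk is $r(1-r/p)$.

(ii) Let $u_1=2\beta/\sqrt k$, where $\beta$ has independent uniform signs in its first $k$ entries and zeros elsewhere. Write the signals as $g_tu_1$ with standard Gaussian $g_t$, where $t=0$ denotes the new observation. Revealing $g_0,\ldots,g_n$ can only help the estimator. Each sign is then observed through an independent Gaussian channel with SNR $z=(4/k)\sum_{t=0}^ng_t^2$. Its minimum MSE is $1-\E\tanh(z+\sqrt z\,\xi)$, with $\xi$ standard Gaussian. This is at least $1-z$, because $\tanh$ is odd and $1$-Lipschitz. The risk is thus at least
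\[
\E[4g_0^2(1-z)]=4\big[1-4(n+3)/k\big]\ge2 .
\]
\eop

\subsection*{F. Proofs of Corollaries \ref{c1} and \ref{c2}}

Part (i) of Corollary~\ref{c1} follows from \eqref{J}, since $P\preceq4\hat H^2$ and $I-P\preceq4(I-\hat H)^2$.

For part (ii), put $\Delta:=J(\hat H)-J_o$. If all $\lambda_i\ge1/\epsilon$, then $J_o\ge(1-\epsilon)R$. Under either hypothesis, therefore, $\Delta\le2\epsilon\bar R$. Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $\hat H$. By \eqref{pyth}, $\nf{\hat H-H_o}^2\le\Delta$. As $H_o$ has rank $r$, this gives $\sum_{j>r}h_j^2\le\Delta$ and $q\le r+4\Delta$.

Write $\hat H-\hat H_q=G(I-\hat H)$, where $G$ has eigenvalues $h_j/(1-h_j)$ on the discarded eigenvectors and vanishes on the others. Then $\|G\|\le1$ and $\nf G\le2\sqrt\Delta$. From
\[
(I-\hat H)\bar\Sigma^{1/2}=\bar\Sigma^{-1/2}+(H_o-\hat H)\bar\Sigma^{1/2}
\]
one obtains $\nf{(\hat H-\hat H_q)\bar\Sigma^{1/2}}\le3\sqrt\Delta$. The triangle inequality and \eqref{pyth} give $J(\hat H_q)\le J_o+16\Delta$.

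For Corollary~\ref{c2}, let $\tilde\Theta:=I-\hat H+e^{-L}I$, and let $\mu_j$ be the eigenvalues of $\Sigma^{1/2}\tilde\Theta\Sigma^{1/2}$. Then $\mu_j\ge e^{-L}$. Since $e^{-L}\nf\Sigma\le\epsilon$, \eqref{white} gives $\sum_j(\mu_j-1)^2\le4\epsilon\bar R$. The $v_j$ are eigenvectors of $\tilde\Theta$. Applying $\log z\le z-1$ to each $z=(v_j^T\tilde\Theta v_j)(v_j^T\Sigma v_j)$ yields
\[
2\ell\le\tr(\tilde\Theta\Sigma)-p-\log\det(\tilde\Theta\Sigma)=\sum_j(\mu_j-1-\log\mu_j).
\]
A summand is at most $(\mu_j-1)^2$ if $\mu_j\ge1/2$, and at most $L\le4L(\mu_j-1)^2$ otherwise. Hence $2\ell\le16\epsilon L\bar R$. \eop

\end{document}
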